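# Minimax rates for the identification of linear systems subject to Gaussian noise and gross errors with a dwell time

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note determines how fast a linear model can be identified when its output carries both white Gaussian noise of known variance and gross errors. The errors may be arbitrarily large but do not depend on the noise, and at most $k$ of them occur in any $\tau$ consecutive samples. For bounded exogenous regressors that are persistently exciting over windows of length $T\le\tau/(2k+1)$, the minimax root mean square error after $N$ samples is shown to be of order $N^{-1/(4k+2)}$. For $k=1$, which is the minimum dwell time model, it is of order $\tau^{-1/2}N^{-1/6}$ once $N$ is large. The lower bounds apply to every estimator. The upper bounds are attained by recursive identifiers whose state dimension does not grow with $N$.

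*Key words:* robust estimation, outliers, system identification, dwell time, minimax lower bounds.

## 1 Introduction

Let data be generated by

$$y(t)=x(t)^\top\theta^o+f(t)+e(t),\qquad t=1,\dots,N,\tag{1}$$

where $\theta^o\in\mathbb R^n$ is to be estimated, $\{e(t)\}$ is a dense noise and $\{f(t)\}$ is a sequence of gross errors. Write $\mathcal F(k,\tau)$ for the set of real sequences with at most $k$ nonzero entries among any $\tau$ consecutive ones. Thus $\mathcal F(1,\tau)$ describes impulses with minimum dwell time $\tau$, and $k>1$ allows bursts. The standing assumptions are as follows.

- The regressors are known and deterministic, with $\|x(t)\|_2\le1$. This covers static and open-loop FIR models, but not autoregressive ones.
- The $e(t)$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ known.
- The sequence $f\in\mathcal F(k,\tau)$ is unknown. It may depend on $\theta^o$ and on the regressors, but not on the noise.

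The best achievable accuracy is the minimax risk

$$\mathcal R_N(k,\tau)=\inf_{\hat\theta}\ \sup_{\theta^o\in\mathbb R^n,\ f\in\mathcal F(k,\tau)}\big(\mathbb E\|\hat\theta-\theta^o\|_2^2\big)^{1/2}.$$

The question comes from Bako [3]. For $e\equiv0$, under persistent excitation and a condition relating the dwell time to the data, that paper shows that the error of a reweighted recursive least squares identifier enters a ball exponentially fast. It singles out the (average) time between impulses as the relevant measure of sparsity, and it examines dense noise by simulation only. We ask how much of such a guarantee can survive dense noise, whatever the identifier.

Noise and outliers have been treated together by $\ell_1$ methods [17] and, for state-space models, in [10]. The sharp results closest to ours concern errors that are limited only in number [5,7,11]. For $x(t)\equiv1$ and at most $s$ errors, with $\sqrt N<s\le N/4$, Kotekal and Gao [11] prove that the minimax risk is of order

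$$\sigma\,\frac sN\,\big(1+\ln(s^2/N)\big)^{-1/2}.\tag{2}$$

A fixed frequency of errors therefore permits only logarithmic convergence.

Our contribution is to show that a dwell time restores a polynomial rate, and to find that rate. Suppose that the regressors are persistently exciting with window $T$ and level $\alpha$, and that $\tau\ge(2k+1)T$. Then, as $N\to\infty$ with the other parameters fixed,

$$\mathcal R_N(k,\tau)\asymp\sigma N^{-1/(4k+2)}.\tag{3}$$

For $k=1$ we also obtain the exact power of the dwell time. There are absolute constants $c,C>0$ such that, for $N\ge N_0(\tau)$,

$$\frac{c\,\sigma}{\tau^{1/2}N^{1/6}}\le\mathcal R_N(1,\tau)\le C\,T^{2/3}\sqrt{\frac n\alpha}\ \frac{\sigma}{\tau^{1/2}N^{1/6}}.\tag{4}$$

No optimality is claimed for the dependence on $n$, $T$ and $\alpha$.

The exponent in (3) also governs mixtures with $k+1$ components [8]. That theory does not apply here, since the errors may take any number of values. Moment matching is a standard route to lower bounds in Gaussian noise [4]. It has been used for well-separated copies of an unknown waveform [1], where the waveform is the estimand. The main new ingredient below is a random error sequence that obeys the sliding-window constraint and hides a parameter shift from all moments up to order $2k$.

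Section 2 describes the identifiers and Section 3 bounds their error. Section 4 proves the lower bounds and discusses their consequences.

## 2 A recursive solution

**Definition 1** *The sequence $\{x(t)\}$ is persistently exciting (PE) with window $T$ and level $\alpha>0$ if $\sum_{s=t+1}^{t+T}x(s)x(s)^\top\succeq\alpha I$ for all $t\ge0$.*

**Assumption 1** *The regressors are PE with window $T$ and level $\alpha$, and $\tau\ge(2k+1)T$.*

### 2.1 Reduction to bounded data

The coordinates of $\theta^o$ are estimated separately. Let $\vartheta$ be one of them. Cut time into blocks of $T$ samples, and let $b_l$ be the corresponding coordinate of the least squares estimate computed from block $l$ alone. The $b_l$ are independent Gaussian variables with known variances $\sigma_l^2\le\sigma^2/\alpha$. If block $l$ is *clean*, meaning that $f$ vanishes on it, then $\mathbb Eb_l=\vartheta$.

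As in [5,11], we pass to complex exponentials:

$$\omega=\frac1\sigma\sqrt{\frac{\alpha}{2k+1}},\qquad Z_l=\exp\big(\mathrm i\omega b_l+\omega^2\sigma_l^2/2\big),\qquad z=\exp(\mathrm i\omega\vartheta).$$

Whatever the size of the errors, $|Z_l-z|\le3$ and $|\mathbb EZ_l|=1$. On clean blocks, $\mathbb EZ_l=z$.

### 2.2 Recursive identifiers

Collect the blocks into consecutive groups of $K$, where $2k+1\le K\le\tau/T$. At most $k$ blocks in a group are not clean. Group $J$ supplies a polynomial $q_J$, specified below, and the median $\mathrm{med}_J$ of its first $2k+1$ values $b_l$. We update

$$p_J=p_{J-1}+\frac1J(q_J-p_{J-1}),\qquad \bar b_J=\bar b_{J-1}+\frac1J(\mathrm{med}_J-\bar b_{J-1}),\tag{5}$$

and extract an estimate $\hat z$ of $z$ from the roots of $p_J$. In the following formulas, $l$ and $l'$ range over group $J$.

- **Identifier A (any $k$).** Take $K=2k+1$ and $q_J(\zeta)=\prod_l(\zeta-Z_l)$. The real and imaginary parts of $\hat z$ are the medians of the real and imaginary parts of the roots of $p_J$.
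- **Identifier B ($k=1$).** Take $K=\lfloor\tau/T\rfloor$ and $q_J(\zeta)=\binom K2^{-1}\sum_{l<l'}(\zeta-Z_l)(\zeta-Z_{l'})$. Let $\hat z$ be a root of $p_J$ of largest modulus.

In both cases the output is

$$\hat\vartheta=\bar b_J+\omega^{-1}\operatorname{Arg}\big(\hat z\exp(-\mathrm i\omega\bar b_J)\big),\tag{6}$$

with $\operatorname{Arg}\in(-\pi,\pi]$ and $\operatorname{Arg}0=0$. Multiplying residuals to eliminate an unknown discrete pattern is an idea from hybrid system identification [16] and from learning with structured noise [2].

## 3 Convergence analysis

The upper bounds are stated in Theorem 5. We first transfer the error of $\hat z$ to $\hat\vartheta$, and then study the two rules for selecting a root. Write $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$. In this section $C$ denotes absolute constants, and $C_k$ constants depending only on $k$.

**Lemma 2** *Under Assumption 1, after $J$ groups,*

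$$\omega\|\hat\vartheta-\vartheta\|_{L^2}\le5\|\hat z-z\|_{L^2}+10J^{-1/2}.$$

**PROOF.** Each median lies between two of the clean values from which it is computed. Hence $\mathbb E(\mathrm{med}_j-\vartheta)^2\le(2k+1)\sigma^2/\alpha=\omega^{-2}$. Put $\Delta=\omega(\vartheta-\bar b_J)$ and $\Delta'=\Delta-\mathbb E\Delta$. Then $|\mathbb E\Delta|\le1$ and $\|\Delta'\|_{L^2}\le J^{-1/2}$.

Suppose that $|\hat z-z|<1$ and $|\Delta'|\le1/2$. The argument $\varphi$ of $\hat z/z$ satisfies $|\varphi|\le\frac\pi2|\hat z-z|$, so $|\Delta+\varphi|<\pi$. Eq. (6) then gives $\omega(\hat\vartheta-\vartheta)=\varphi$. In all other cases,

$$\omega|\hat\vartheta-\vartheta|\le\pi+1+|\Delta'|\le5|\hat z-z|+10|\Delta'|.$$

The last expression is thus always an upper bound. □

**Lemma 3** *Let $p(w)=\sum_ja_jw^j$ be monic of degree $2k+1$, and let $r=\max_{0\le j\le k}|a_j|^{1/(2k+1-j)}$. At least $k+1$ roots of $p$, counted with multiplicity, have modulus at most $4r$.*

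**PROOF.** Otherwise $p=gh$, where $g$ is monic of degree $k$, $h$ is monic of degree $k+1$, and all roots of $h$ have modulus at least some $\rho>4r$. The coefficient of $w^i$ in the Taylor series of $1/h$ has modulus at most $\binom{k+i}{k}\rho^{-(k+1+i)}$. Comparing coefficients of $w^k$ in $g=p/h$ gives

$$1\le\sum_{j=0}^k\binom{2k-j}{k}\Big(\frac r\rho\Big)^{2k+1-j}\le\binom{2k+1}{k+1}4^{-(k+1)}<1,$$

a contradiction. □

**Lemma 4** *Let $|z|=1$, $|z'|\le1$, $K\ge3$ and $u=(z'-z)/K$. Let $w,w'$ be the roots of $\zeta^2-2(u+\epsilon_1)\zeta+\epsilon_2$, labelled so that $|z+w|\ge|z+w'|$. Then*

$$|w|\le C\big(|\epsilon_1|+|\epsilon_1/K|^{1/2}+|\epsilon_2|^{1/2}+|\epsilon_2/K|^{1/3}\big).$$

**PROOF.** Since $z+2u=(1-2/K)z+(2/K)z'$, we have $|z+2u|^2\le1-2(K-2)|u|^2$. Thus $|z+2u|\le1-K|u|^2/3$. From $w=2u+2\epsilon_1-w'$ we get

$$1-|w'|\le|z+w|\le1-K|u|^2/3+2|\epsilon_1|+|w'|.$$

With $d=|\epsilon_1|+|w'|$, this yields $K|u|^2\le6d$, and therefore $|w|\le5\sqrt{d/K}+2d$. The claim follows if $|w'|\le|\epsilon_1|$ or $w=0$. Otherwise $d\le2|w'|=2|\epsilon_2|/|w|$, so that $|w|^3\le200|\epsilon_2|/K$ or $|w|^2\le8|\epsilon_2|$. □

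**Theorem 5 (Achievable rates)** *Under Assumption 1, the following hold for all $\theta^o\in\mathbb R^n$ and $f\in\mathcal F(k,\tau)$.*

*(a) For $N\ge(2k+1)T$, the root mean square error of Identifier A is at most $C_k\,\sigma\sqrt{n/\alpha}\,(T/N)^{1/(4k+2)}$.*

*(b) For $k=1$ and $N\ge\tau^3$, that of Identifier B is at most $C\sigma\sqrt{n/\alpha}\,T^{2/3}\tau^{-1/2}N^{-1/6}$.*

**PROOF.** Put $X_l=Z_l-z$ and $J=\lfloor N/(KT)\rfloor\ge N/(2KT)$.

(a) Write $p_J(z+w)=\sum_ja_jw^j$. For $j\le k$, the coefficient $a_j$ is an average over groups of sums of products of at least $k+1$ distinct $X_l$, up to sign. Every such product contains a clean block, so it has mean zero. Groups are independent, whence $\mathbb E|a_j|^2\le C_k/J$.

By Jensen's inequality, the number $r$ in Lemma 3 satisfies $\mathbb Er^2\le C_kJ^{-1/(2k+1)}$. A majority of the roots of $p_J$ lie within $4r$ of $z$, so $|\hat z-z|\le4\sqrt2\,r$. Apply Lemma 2 to each coordinate.

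(b) Let $u$ be the expectation of the average of the $JK$ variables $X_l$, and let $\epsilon_1$ be the deviation of that average from $u$. At most one block per group is not clean, so $u=(z'-z)/K$ with $|z'|\le1$. We have

$$p_J(z+w)=w^2-2(u+\epsilon_1)w+\epsilon_2,$$

where $\epsilon_2$ is the average of the $J\binom K2$ products $X_lX_{l'}$ taken within groups.

These products have mean zero. They are also orthogonal, because the symmetric difference of two distinct pairs in a group contains a clean block. Hence $\mathbb E|\epsilon_1|^2\le C/(JK)$ and $\mathbb E|\epsilon_2|^2\le C/(JK^2)$. Lemmas 2 and 4, with Jensen's inequality, give

$$\omega\|\hat\vartheta-\vartheta\|_{L^2}\le C\big(K^{-2/3}J^{-1/6}+K^{-1/2}J^{-1/4}+J^{-1/2}\big).$$

When $N\ge\tau^3$ we have $J\ge K^2$, and the first term dominates. Substitute $J\ge N/(2KT)$ and then $K\ge\tau/(2T)$. □

## 4 Lower bounds

We now show that these rates cannot be improved (Theorem 12). The proof has three parts: (a) a random error sequence with certain symmetries makes two parameter vectors hard to distinguish; (b) such a sequence can be written down directly for $k=1$; (c) one exists for every $k$. Assumption 1 is not needed, and $\tau\ge2$ throughout.

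### 4.1 Error sequences that hide a parameter shift

For a multi-index $\beta\in\mathbb N^N$, write $|\beta|=\sum_t\beta_t$, $\beta!=\prod_t\beta_t!$ and $\mu^\beta=\prod_t\mu_t^{\beta_t}$.

**Definition 6** *A $(k,\tau)$-decoy with offset $m>0$ is a family of random vectors $g\in\mathcal F(k,\tau)$, one for each $N$, such that $m$ does not depend on $N$ and the variables $\mu_t=g_t-m$ satisfy:*

*(i) $|\mu_t|$ is bounded by a constant independent of $t$ and $N$;*

*(ii) $(\mu_s)_{s\le t}$ and $(\mu_s)_{s\ge t+\tau}$ are independent for each $t$;*

*(iii) $\mathbb E\mu^\beta=0$ whenever $|\beta|$ is odd and at most $2k-1$.*

Thus $-m+g$ and $m-g$ have the same moments up to order $2k$. Let $\mathcal B_t$ be the set of $\beta$ with $|\beta|=2k+1$ whose support has largest element $t$, and put

$$V_t=\sum_{\beta\in\mathcal B_t}(\mathbb E\mu^\beta)^2/\beta!.$$

If the support of $\beta\in\mathcal B_t$ has a gap of at least $\tau$, then $\mathbb E\mu^\beta$ factors by (ii), and one factor vanishes by (iii). So only indices in $[t-2k\tau,t]$ contribute, and $V_t$ is bounded uniformly in $t$ and $N$.

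The next lemma is a one-dimensional form of the standard zero-freeness argument for lattice gases; see [13]. It will be used twice.

**Lemma 7** *Let $\ell\ge1$ be an integer and $W$ a complex function on the subsets of $\{1,\dots,N\}$. Suppose that $W(\emptyset)=1$, that $|W(U)|\le(6\ell)^{-|U|}$, and that $W(U\cup U')=W(U)W(U')$ whenever $\min U'-\max U\ge\ell$. Then the sums $\Xi_t=\sum_{U\subset\{1,\dots,t\}}W(U)$ are nonzero, and*

$$|\Xi_t/\Xi_{t-1}-1|\le1/(2\ell).$$

**PROOF.** Set $\Xi_t=1$ for $t\le0$ and argue by induction. Splitting each set with maximum $t$ at its last gap of length at least $\ell$, if there is one, gives

$$\Xi_t-\Xi_{t-1}=\sum_UW(U)\,\Xi_{\min U-\ell},$$

where $U$ has maximum $t$ and all its gaps are less than $\ell$. There are at most $\ell^{j-1}$ such sets of size $j$. For each of them, the induction hypothesis gives $|\Xi_{\min U-\ell}/\Xi_{t-1}|\le(1-\frac1{2\ell})^{-j\ell}\le2^j$. Hence $|\Xi_t/\Xi_{t-1}-1|\le\ell^{-1}\sum_{j\ge1}3^{-j}=1/(2\ell)$. □

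**Lemma 8** *Let a $(k,\tau)$-decoy have offset $m$, let $V>0$ bound all the $V_t$, and put $\delta=(64NV)^{-1/(4k+2)}$. For $N$ larger than a constant depending only on the decoy and $V$, every estimator satisfies*

$$\mathbb P\big(\|\hat\theta-\theta^o\|_2\ge\sigma\delta m\big)\ge1/4$$

*for some $\theta^o$ and some $f\in\mathcal F(k,\tau)$.*

**PROOF.** Let $\xi$ be a standard Gaussian vector independent of $\mu$, and let $P^\pm$ be the laws of $v=\pm\delta\mu+\xi$. We first show that these laws are close.

*1) Conditional densities.* For complex $\zeta$, define

$$\Xi_t(\zeta)=\mathbb E_\mu\prod_{s\le t}\exp\big(\zeta\mu_sv_s-\zeta^2\mu_s^2/2\big),\qquad r_t=\Xi_t/\Xi_{t-1}.$$

Under $P^\pm$, the conditional density of $v_t$ given the past, relative to $\mathcal N(0,1)$, is $r_t(\pm\delta)$.

Put $Y=\ln N$ and suppose that $\max_{s\le t}|v_s|\le Y$. By (i) and (ii), there is a constant $c_0>0$ such that, for $|\zeta|\le c_0/Y$, Lemma 7 applies on $\{1,\dots,t\}$ with $\ell=\tau$ and

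$$W(U)=\mathbb E_\mu\prod_{s\in U}\big[\exp(\zeta\mu_sv_s-\zeta^2\mu_s^2/2)-1\big].$$

On this disc $r_t$ is therefore holomorphic, with $|r_t-1|\le1/2$.

In terms of Hermite polynomials, $\Xi_t(\zeta)=\sum_\beta\zeta^{|\beta|}\,\mathbb E\mu^\beta\,\mathrm{He}_\beta(v)/\beta!$, where $\beta$ is supported in $\{1,\dots,t\}$. By (iii), neither $\Xi_t$ nor $\Xi_{t-1}$ has an odd term of degree below $2k+1$. The same is then true of $r_t$, and its coefficient of $\zeta^{2k+1}$ is

$$D_t=\sum_{\beta\in\mathcal B_t}\mathbb E\mu^\beta\,\mathrm{He}_\beta(v)/\beta!.$$

Since $\delta Y\to0$, Cauchy's estimates give, uniformly in $t$,

$$r_t(\delta)-r_t(-\delta)=2\delta^{2k+1}D_t+O\big((\delta Y)^{2k+3}\big).\tag{7}$$

*2) Divergence.* Let $\mathbb E_t$ denote expectation when $(v_s)_{s<t}$ follows $P^+$ and $v_t$ is an independent standard Gaussian. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ yield

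$$\mathrm{KL}(P^+\|P^-)\le\sum_{t=1}^N\mathbb E_t\frac{(r_t(\delta)-r_t(-\delta))^2}{r_t(-\delta)}.$$

For large $N$ we have $|\delta\mu_s|\le1$. Then $r_t(\pm\delta)$ is an average of numbers $\exp(av_t-a^2/2)$ with $|a|\le1$, so the integrand is at most $\exp(3|v_t|+1/2)$. The event $\max_{s\le t}|v_s|>Y$ has probability at most $2N\exp(-(Y-1)^2/2)$. By Cauchy–Schwarz, these events contribute $o(1)$ to the whole sum.

Elsewhere we use (7) and $r_t(-\delta)\ge1/2$. The polynomial $D_t$ has bounded degree, bounded coefficients and boundedly many variables. Orthogonality of the Hermite polynomials thus gives $\mathbb E_tD_t^2=V_t+O(\delta)$ uniformly, and

$$\mathrm{KL}(P^+\|P^-)\le16N\delta^{4k+2}(V+O(\delta))+O\big(N(\delta Y)^{4k+6}\big)+o(1)=\tfrac14+o(1).$$

By Pinsker's inequality, the total variation distance is at most $1/2$ for large $N$.

*3) Return to model (1).* Fix a unit vector $\theta_*$ and put $u_t=x(t)^\top\theta_*\in[-1,1]$. Consider the two hypotheses

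$$\theta^o=\mp\sigma\delta m\,\theta_*,\qquad f(t)=\pm\sigma\delta u_tg_t.$$

Under each, $f\in\mathcal F(k,\tau)$. The sequence $y(t)/\sigma$ has the law of $u_tv_t+(1-u_t^2)^{1/2}\xi'_t$, where $v\sim P^\pm$ and $\xi'$ is an independent standard Gaussian vector. The two laws of the data are therefore within $1/2$ in total variation.

The two parameter vectors are $2\sigma\delta m$ apart. Under one hypothesis, the error is consequently at least $\sigma\delta m$ with probability at least $1/4$. This remains true for some realization of $g$. □

### 4.2 Isolated errors

**Lemma 9** *There is a $(1,\tau)$-decoy with $m\ge1/(5\tau)$ and $V_t\le C\tau^{-3}$, where $C$ is absolute.*

**PROOF.** Let $B_t$, $t\in\mathbb Z$, be independent Bernoulli variables of mean $1/\tau$. Independently, let the $a_t$ be i.i.d., equal to $1$ with probability $8/9$ and to $-2$ otherwise. Then $\mathbb Ea_t=2/3$ and $\mathbb Ea_t^3=0$. Put

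$$g_t=a_tB_t\prod_{j=1}^{\tau-1}(1-B_{t-j}),\qquad m=\mathbb Eg_t=\frac2{3\tau}\Big(1-\frac1\tau\Big)^{\tau-1}.$$

The nonzero entries of $g$ are at least $\tau$ apart, and (i)–(iii) hold.

Let $r\le s\le t$ have both gaps less than $\tau$. Then $\mathbb Eg_rg_sg_t=0$, so

$$\mathbb E\mu_r\mu_s\mu_t=2m^3-m\,\mathbb E(g_rg_s+g_rg_t+g_sg_t).$$

For fixed $t$, at most $2\tau$ such triples have a repeated index, and their moments are $O(\tau^{-2})$. At most $\tau^2$ have distinct indices, and their moments are $O(\tau^{-3})$. Summing the squares proves the claim. □

### 4.3 Bursts of errors

For general $k$, imagine adding $k$ independent copies of a sequence of isolated impulses, with gains $c_1,\dots,c_k$. The cumulants of order $d$ are then multiplied by $S_d=\sum_jc_j^d$, so we want $S_1\ne0$ and $S_3=\dots=S_{2k-1}=0$. Already for $k=2$ this forces complex gains. We first choose such gains, and then show that a real random sequence reproduces the resulting moments.

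**Lemma 10** *There is a list $c_1,\dots,c_k\in\mathbb C$, invariant under conjugation up to order, such that $S_1=1/2$, $S_d=0$ for odd $d$ with $3\le d\le2k-1$, and $(-1)^{j-1}S_{2j}>0$ for $1\le j\le k$.*

**PROOF.** Factor the numerator of the diagonal Padé approximant of the exponential:

$$\Pi(\zeta)=\sum_{j=0}^k\binom kj\frac{(2k-j)!}{(2k)!}\zeta^j=\prod_{j=1}^k(1+c_j\zeta).$$

Comparing coefficients shows that $\zeta\Pi''-(2k+\zeta)\Pi'+k\Pi=0$. Hence $h=\Pi'/\Pi-1/2=\sum_jh_j\zeta^j$ satisfies $2kh-\zeta h'=\zeta(h^2-1/4)$. This gives $h_0=0$, $h_1<0$ and

$$(2k-j)h_j=\sum_{a+b=j-1}h_ah_b,\qquad2\le j<2k.$$

By induction, $h_j=0$ for even $j<2k$, and $(-1)^jh_{2j-1}>0$ for $1\le j\le k$. Conclude from $\Pi'/\Pi=\sum_{j\ge0}(-1)^jS_{j+1}\zeta^j$. □

**Lemma 11** *A $(k,\tau)$-decoy exists for every $k\ge1$ and $\tau\ge2$.*

**PROOF.** We prescribe the correlation functions of a random collection of impulses and verify that they define a probability law, in the spirit of Shearer's construction [14]. No constant below depends on $N$.

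*1) Signs.* Let $\mathcal D=\{1\}\cup\{2,4,\dots,2k\}$, and put $\varsigma_1=1$ and $\varsigma_{2j}=(-1)^{j-1}$. For a graph $\Gamma$ with vertex weights $d_i\in\mathcal D$, define

$$\chi(\Gamma,d)=\sum_\kappa\prod_i\varsigma_{d_i}c_{\kappa(i)}^{d_i},$$

where $\kappa$ runs over the proper colourings of $\Gamma$ with $k$ colours. Up to sign, this is the weighted chromatic symmetric function [6,15]. It is real and multiplicative over connected components. We claim that

$$\chi(\Gamma,d)>0\quad\text{if all }d_i\text{ are even and }|d|\le2k.\tag{8}$$

For a graph without edges, $\chi=\prod_i\varsigma_{d_i}S_{d_i}>0$ by Lemma 10. Otherwise choose an edge. The colourings of $\Gamma$ are those of the graph with this edge deleted, less those of the graph with it contracted and the two weights added. Since $\varsigma_{d+d'}=-\varsigma_d\varsigma_{d'}$ for even $d,d'$, the value $\chi(\Gamma,d)$ is the *sum* of the values for these two graphs. Induction on the number of edges proves (8).

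For a list of times $\mathbf t=(t_1,\dots,t_r)$, with repetitions allowed, let $\Gamma(\mathbf t)$ join $i\ne j$ when $|t_i-t_j|<\tau$. Call $\mathbf t$ *admissible* if any $\tau$ consecutive instants contain at most $k$ of its entries. If $\Gamma(\mathbf t)$ is connected, set

$$\psi(\mathbf t,d)=\begin{cases}\chi(\Gamma(\mathbf t),d),&|d|\le2k,\\ \mathbf 1\{\mathbf t\text{ admissible}\},&|d|>2k,\end{cases}$$

and extend $\psi$ multiplicatively over components. Then $\psi=\chi$ whenever $|d|\le2k$. An inadmissible list contains a clique of size $k+1$, so $\psi$ vanishes on it. By (8), $\psi>0$ if the list is admissible and all weights are even.

*2) Amplitudes.* For large $Q$, let $\mathcal A=\{\pm Q,\dots,\pm Q^k\}$. The matrix $B=(Q^{-(i-j)^2})_{i,j=1}^k$ tends to the identity as $Q\to\infty$. Define even functions on $\mathcal A$ by

$$\nu_{2l}(\pm Q^j)=Q^{-j^2}(B^{-1})_{jl},\qquad1\le l\le k.$$

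They satisfy $\sum_a\nu_{2l}(a)a^{2i}=2Q^{i^2}\mathbf 1\{i=l\}$ for $1\le i\le k$. By solving a Vandermonde system, choose an odd function $\nu_1$ with positive first moment and zero moments of orders $3,5,\dots,2k-1$. Scale it so that $|\nu_1|\le Q^{-k^2-1}$. For every $d\in\mathcal D$ we then have

$$\sum_{a\in\mathcal A}\nu_d(a)\big(\exp(as)-1\big)=M_ds^d+O(s^{2k+1}),\qquad M_d>0.\tag{9}$$

Put $\nu=\sum_d\nu_d$. It is positive for large $Q$, and $\nu_d(\pm Q^j)/\nu(\pm Q^j)\to\mathbf 1\{d=2j\}$.

For a list $\mathbf z$ of points $z_i=(t_i,a_i)\in\Lambda=\{1,\dots,N\}\times\mathcal A$, define

$$R(\mathbf z)=\sum_{d\in\mathcal D^r}\psi(\mathbf t,d)\prod_i\nu_{d_i}(a_i),\qquad R(\emptyset)=1.$$

This function is symmetric and vanishes on inadmissible lists. On admissible lists it factors as

$$R(\mathbf z)=\prod_i\nu(a_i)\prod_{\text{components }\mathcal C}\gamma(\mathcal C).\tag{10}$$

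If $\mathcal C$ has more than $2k$ points, then $\gamma(\mathcal C)=1$. Smaller components have finitely many types, a type being a graph together with the signs and exponents of the amplitudes. For each type, $\gamma(\mathcal C)$ tends as $Q\to\infty$ to a value of $\psi$ with even weights, which is positive. We can therefore fix $Q$ and $L\ge1$ such that $1/L\le\gamma\le L$.

Finally, put $\ell=(2k+1)\tau$ and multiply all the $\nu_d$ by one small positive constant, so that

$$\exp\Big(L^3\sum_a\nu(a)\Big)-1\le\frac1{6\ell}.\tag{11}$$

This rescales the $M_d$ and leaves $\gamma$ unchanged.

*3) Positivity.* Admissible lists have bounded length for each $N$, so

$$G(u)=\sum_{r\ge0}\frac1{r!}\sum_{\mathbf z\in\Lambda^r}R(\mathbf z)\prod_i\big(u(z_i)-1\big)\tag{12}$$

is a polynomial in the variables $u(z)$, $z\in\Lambda$. Expanding it gives

$$G(u)=\sum_{r\ge0}\frac1{r!}\sum_{\mathbf z\in\Lambda^r}P(\mathbf z)\prod_iu(z_i),\qquad P(\mathbf z)=\sum_{q\ge0}\frac{(-1)^q}{q!}\sum_{\mathbf z'\in\Lambda^q}R(\mathbf z,\mathbf z').$$

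Clearly $P$ vanishes on inadmissible lists. Fix an admissible $\mathbf z$ and write $P(\mathbf z)/R(\mathbf z)=\sum_UW(U)$, where $W(U)$ collects the terms in which the set of times of $\mathbf z'$ is $U$. We check the hypotheses of Lemma 7.

A new point $(t,a)$ is adjacent to at most two existing components. By (10), adding it to an admissible list multiplies $R$ by a number in $[0,L^3\nu(a)]$. Together with (11), this gives $|W(U)|\le(6\ell)^{-|U|}$.

This multiplier depends only on the points at distance less than $\ell$ from $t$. Those points determine whether the enlarged list is admissible. They include every adjacent component of size at most $2k$, and they reveal which adjacent components are larger and hence have $\gamma=1$. Adding points one at a time, we obtain

$$\frac{R(\mathbf z,\mathbf z',\mathbf z'')}{R(\mathbf z)}=\frac{R(\mathbf z,\mathbf z')}{R(\mathbf z)}\,\frac{R(\mathbf z,\mathbf z'')}{R(\mathbf z)}$$

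whenever the times of $\mathbf z'$ are at least $\ell$ away from those of $\mathbf z''$. So $W$ is multiplicative as required.

By Lemma 7, $\sum_UW(U)$ is a product of real numbers in $[1/2,3/2]$. Thus $P(\mathbf z)>0$. Since $G=1$ at $u\equiv1$, the numbers $P(\mathbf z)/r!$ form a probability law on admissible lists.

Draw a list from this law and set $g_t=\sum_{i:t_i=t}a_i$. Then $g\in\mathcal F(k,\tau)$ and $|g_t|\le kQ^k$. The moment generating function $\mathbb E\exp(s^\top g)$ is $G(u)$ evaluated at $u(t,a)=\exp(as_t)$. If $s$ vanishes strictly between $t$ and $t+\tau$, then (12) factors, because $R$ is multiplicative over components. This proves (ii).

*4) Moments.* Write $\equiv$ for equality of power series in $s$ up to total degree $2k$. Put

$$\phi(\zeta)=\sum_{d\in\mathcal D}\varsigma_dM_d\zeta^d,\qquad H(s)=\sum_U\prod_{t\in U}\phi(s_t),$$

where $U$ runs over the sets of times that are pairwise at least $\tau$ apart. By (9), and because $\psi=\chi$ for $|d|\le2k$,

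$$\mathbb E\exp(s^\top g)\equiv\sum_r\frac1{r!}\sum_{\mathbf t}\sum_\kappa\prod_{i=1}^r\phi(c_{\kappa(i)}s_{t_i})=\prod_{j=1}^kH(c_js).$$

The last equality holds because a properly coloured list amounts to $k$ such sets, one per colour, together with one of the $r!$ orderings of their elements.

Write $\ln H=\sum_{d\ge1}H_d$, with $H_d$ homogeneous of degree $d$. Then $H_1=M_1\sum_ts_t$ and

$$\ln\mathbb E\exp(s^\top g)\equiv\sum_{d=1}^{2k}S_dH_d(s).$$

Take $m=M_1/2$. By Lemma 10, $\ln\mathbb E\exp(s^\top\mu)$ has no odd terms of degree below $2k+1$, and neither has its exponential. This proves (iii), and (i) follows from the bound on $g_t$. □

**Theorem 12 (Lower bounds)** *Let $k\ge1$ and $\tau\ge2$. There are constants $c_{k,\tau}>0$ and $N_0(k,\tau)$ such that, for every regressor sequence with $\|x(t)\|_2\le1$ and every $N\ge N_0(k,\tau)$,*

$$\mathcal R_N(k,\tau)\ge c_{k,\tau}\,\sigma N^{-1/(4k+2)}.$$

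*One can take $c_{1,\tau}=c\,\tau^{-1/2}$ with $c>0$ absolute. Consequently, (3) and (4) hold under Assumption 1.*

**PROOF.** Lemma 8 gives $\mathcal R_N(k,\tau)\ge\sigma\delta m/2$. Use the decoy of Lemma 11 in general. For $k=1$, use that of Lemma 9, for which $\delta m$ is at least a constant multiple of $(\tau^3/N)^{1/6}\tau^{-1}$. The matching upper bounds are those of Theorem 5. □

### 4.4 Discussion of the bounds

**Limits on extending [3] to noisy data.** By Theorem 12, any identifier needs at least of order $\sigma^6/(\tau^3r^6)$ samples to guarantee a root mean square error $r$, as $r\to0$. Without gross errors, PE data require only of order $\sigma^2/r^2$. No finite dwell time restores the exponent $2$.

The further requirement in [3] of a finite maximum time between impulses does not help. Every $f\in\mathcal F(1,\tau)$ is a limit of sequences whose gaps lie in $[\tau,2\tau)$, and the probability in Lemma 8 is continuous in $f$. The lower bound does rely on small amplitudes being allowed, as they are in [3]: the errors that it uses shrink as $N$ grows.

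**Average dwell time.** Following [9], suppose instead that every interval $[s,t]$ contains at most $k+(t-s)/\tau$ impulses, where the positive integer $k$ is the chatter bound. This class contains $\mathcal F(k,k\tau)$ and is contained in $\mathcal F(k,\tau)$. Under Assumption 1 its minimax rate is therefore also (3). The exponent is set by the chatter bound, and the average time between impulses affects only the constant.

**The order of the samples must be used.** Take $n=1$, $x(t)\equiv1$ and $\tau\ge4$. Any sequence with at most $N/\tau$ nonzero entries can be permuted into $\mathcal F(1,\tau)$. An estimator that is invariant under permutations of the samples therefore obeys the lower bound (2), with $s=\lfloor N/\tau\rfloor$, already on $\mathcal F(1,\tau)$. Its worst-case error is at least of order $\sigma/(\tau\sqrt{\ln N})$. This applies to least absolute deviations, least trimmed squares and batch M-estimators [12], while Identifier B converges at the rate $N^{-1/6}$.

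## 5 Conclusion

We have found the minimax identification rate under Gaussian noise of known variance and noise-independent gross errors, for bounded exogenous PE regressors with $\tau\ge(2k+1)T$. It is $N^{-1/(4k+2)}$ when each window of length $\tau$ holds at most $k$ errors, and $\tau^{-1/2}N^{-1/6}$ for isolated errors. Recursive identifiers attain both rates. The exact dependence on $\tau$ for $k\ge2$, unknown noise laws and autoregressive models are not settled here.

## References

[1] K. Abraham, A. Balanov, T. Bendory, and C. Esteve-Yagüe. Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment. arXiv:2510.17775, 2025.

[2] S. Arora and R. Ge. New algorithms for learning in presence of errors. In *ICALP*, 2011.

[3] L. Bako. Adaptive identification of linear systems subject to gross errors. *Automatica*, 67:192–199, 2016.

[4] A. S. Bandeira, P. Rigollet, and J. Weed. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546, 2017.

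[5] T. T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics*, 38, 2010.

[6] L. Crew and S. Spirkl. A deletion–contraction relation for the chromatic symmetric function. *European Journal of Combinatorics*, 89, 2020.

[7] I. Diakonikolas, G. Iakovidis, D. M. Kane, and S. Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130, 2026.

[8] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2018.

[9] J. P. Hespanha and A. S. Morse. Stability of switched systems with average dwell-time. In *IEEE Conference on Decision and Control*, 1999.

[10] J. Kim and J. Lavaei. System identification under noise and attack regimes: Agnostic and composite robustness. arXiv:2602.07288, 2026.

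[11] S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

[12] P. J. Rousseeuw and A. M. Leroy. *Robust Regression and Outlier Detection*. Wiley, 2005.

[13] A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, 118, 2005.

[14] J. B. Shearer. On a problem of Spencer. *Combinatorica*, 5, 1985.

[15] R. P. Stanley. A symmetric function generalization of the chromatic polynomial of a graph. *Advances in Mathematics*, 111, 1995.

[16] R. Vidal, S. Soatto, Y. Ma, and S. Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. In *IEEE Conference on Decision and Control*, 2003.

[17] W. Xu, E.-W. Bai, and M. Cho. System identification in the presence of outliers and random noises: A compressed sensing approach. *Automatica*, 50, 2014.
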